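# Explorations, repetitions and stages: local minimax bounds for Sobol variances of stochastic models with sub-Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazo optimized the number of repetitions in a Monte Carlo design that runs a stochastic model equally often at every sampled input. We determine, up to universal constants, how much other designs can gain. The target is the variance of a main effect, which is the numerator of a Sobol index. The noise is sub-Gaussian and no smoothness is assumed. The law of the main effect lies in a small neighborhood of a given nondegenerate law with four moments, to which the procedures may be tuned. For every such law we find the order of the asymptotic minimax constant. It is governed by the $L^4$ norm for equal repetitions, by the Lorentz $L^{2,1}$ norm for sequential designs, and by a Lorentz norm weighted with an $r$-fold iterated logarithm for designs with $r$ stages. Consequently, equal repetitions lose at most a factor of the order of the square root of the kurtosis, this loss is attained, and no fixed number of stages is within a constant factor of optimal for all laws. For bounded main effects under high noise, the same constants give the order of the budget needed to rank two nearly tied inputs in $r$ stages.

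**Key words.** Sobol indices, stochastic model, nested simulation, minimax lower bound, multistage design, Lorentz norm.

**AMS subject classifications.** 62C20, 62L05, 65C05

## 1. Introduction

Global sensitivity analysis asks which inputs of a model account for the variability of its output. When the model is stochastic, a run at $x$ returns a draw $Y$ from a law $Q_x$. For independent inputs $X=(X_1,\dots,X_p)$, put
$$g_j(X_j)=\mathrm E[Y\mid X_j],\qquad V_j=\operatorname{Var} g_j(X_j).$$
Mazo [7] studies two versions of Sobol's index [9], namely $V_j/\operatorname{Var}Y$ and $V_j/\operatorname{Var}\mathrm E[Y\mid X]$. Both rank the inputs according to $V_j$.

The design in [7] explores the input space $n$ times and repeats each run $m$ times. For a budget of $T$ runs, its ranking error is bounded by a multiple of $(\zeta_1m+\zeta_2+\zeta_3/m)/T$, and a pilot stage estimates the minimizer $\sqrt{\zeta_3/\zeta_1}$. This optimizes one bound for one estimator. It leaves open whether another estimator could do much better with the same design, or whether unequal or data-dependent repetitions could. Other sampling schemes, multilevel ones among them, are suggested in the conclusion of [7].

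We answer these questions under sub-Gaussian noise of level $\sigma$. Suppose the law of $g_j(X_j)$ is only known to be close to that of a centered variable $\xi$ with $0<\mathrm E\xi^4<\infty$. As $T\to\infty$, the minimax mean squared error for $V_j$ has order
$$\frac{\operatorname{Var}\xi^2+\sigma^2N^2}{T},$$
where $N$ depends on the designs that are allowed:

| designs | $N$ |
|---|---|
| equal repetitions | $(\mathrm E\xi^4)^{1/4}$ |
| $r$ stages | $\int_0^\infty\sqrt{P(\lvert\xi\rvert>t)\,\ell_r(t/\mathrm E\lvert\xi\rvert)}\,dt$ |
| sequential | $\int_0^\infty\sqrt{P(\lvert\xi\rvert>t)}\,dt$ |

Here $\ell_r$ is the $r$-fold iterate of $\max(1,\log t)$. The implied constants depend on neither $\xi$, $\sigma$ nor $r$. The lower bounds cover all estimators, biased or not.

Several works treat the allocation problem for particular estimators. Sun, Apley and Staum [10] optimize a common inner sample size for an unbiased estimator of the variance of a conditional expectation. Goda [4] studies non-nested estimators, Kouye and Mazo [5] regularized nested ones, and Zhang and Chen [13] compare pick-freeze, nested and jackknife estimators. Regression estimators are available when the main effect is smooth [2].

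The closest lower bounds concern other functionals. Wang et al. [12] compare offline and online sampling for means, quantiles and maxima of a distribution of conditional means. Lee and Valiant [6] estimate the proportion $\rho$ of one of two separated types of coins, and show that nonadaptive sampling loses a factor $\log(1/\rho)$. Nguyen [8] obtains worst-case adaptive and preassigned rates for certain convex penalties. Iterated logarithms in the number of rounds were found by Agarwal et al. [1] for identifying the most biased coins.

We use several ideas from these papers. The reduction to a single stream of observations is from [6]. Perturbations at many dyadic scales, a weighted Cauchy–Schwarz step, and screening within dyadic shells appear in [8], where preprints of Dewasurendra are credited with precedents. In particular, Lemmas 2 and 3 of [8] are counterparts, for particular mixtures of coins, of the cases $r=\infty$ and $r=1$ of our Lemma A.1. Our screening schedule resembles that of [1], and our allocation is the usual multilevel one [3].

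For $V_j$, all these design classes share the rate $1/T$, so the comparison rests on the constant. To our knowledge, its order has not been determined before. We obtain it for every law and every number of stages. The main technical step is an information bound that handles all scales and $r$ stages at once, with a constant free of $r$.

Section 2 defines the procedures and the models. Section 3 states the results and gives two examples. Sections 4 and 5 describe the hard models and the optimal designs. The proofs are in the appendices.

## 2. Procedures and models

Let $X$ be uniform on $[0,1]^p$ and let $\{Q_x\}$ be a Markov kernel. Each run uses fresh randomness. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants.

**Definition 2.1.** *A procedure with $r$ stages and budget $T$ chooses, at each stage, a finite list of points of $[0,1]^p$ and runs the model at them. The list may depend on earlier outputs and on an independent seed. At most $T$ runs are made in total. The value $r=\infty$ allows any number of stages.*

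*A procedure is balanced, written $r=\mathrm{bal}$, if it has one stage and there are nonrandom integers $n,m$ with $nm\le 2T$ such that each input under study takes at most $n$ distinct values, none more than $m$ times.*

In Algorithm 3.1 of [7], the budget is $T=(p+1)nm$ and each input takes at most $2n$ values, none more than $(p+1)m$ times. That design is therefore balanced for every fixed $(n,m)$, including the pair that the pilot stage aims to find.

From now on, $G$ is a centered, nondegenerate law with a finite fourth moment, and $\xi\sim G$. Centering is a normalization, since a constant can be subtracted from the outputs. Let $\mathcal W_4$ be the Wasserstein distance of order four.

**Definition 2.2.** *The class $\mathcal M_j(G,\sigma,\eta)$ consists of the models for which the law of $g_j(X_j)$ is within $\mathcal W_4$-distance $\eta$ of $G$ and*
$$\mathrm E\big[e^{u(Y-g_j(X_j))}\mid X_j\big]\le e^{u^2\sigma^2/2}\quad\text{a.s., for all }u\in\mathbb R .$$

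The noise thus includes the effect of the other inputs. Every model with bounded outputs satisfies the noise condition for some $\sigma$.

Write
$$b=\mathrm E|\xi|,\qquad V=\mathrm E\xi^2,\qquad \kappa=\mathrm E\xi^4/V^2,\qquad \bar G(t)=P(|\xi|>t).$$
Let $\ell(t)=\max(1,\log t)$, let $\ell_r$ be its $r$-fold iterate, and let $\ell_\infty=1$. Define
$$N_{\rm bal}=(\mathrm E\xi^4)^{1/4},\qquad N_r=\int_0^\infty\sqrt{\bar G(t)\,\ell_r(t/b)}\,dt\quad(1\le r\le\infty),$$
and, for all these values of $r$,
$$K_r=K_r(G,\sigma)=\operatorname{Var}\xi^2+\sigma^2N_r^2 .$$

## 3. The best possible tradeoff

### 3.1. Estimation

Let
$$\mathcal R_r(T,\eta)=\inf\ \sup_{\mathcal M_j(G,\sigma,\eta)}\mathrm E(\widehat V_j-V_j)^2 .$$
The infimum is over all procedures of type $r$ with budget $T$ and all estimators $\widehat V_j$. They may depend on $G$, $\sigma$ and $\eta$.

**Theorem 3.1.** *For every centered nondegenerate $G$ with a finite fourth moment, every $\sigma>0$ and every $r\in\{\mathrm{bal},1,2,\dots,\infty\}$,*
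$$cK_r\le\lim_{\eta\downarrow0}\liminf_{T\to\infty}T\,\mathcal R_r(T,\eta)\le\lim_{\eta\downarrow0}\limsup_{T\to\infty}T\,\mathcal R_r(T,\eta)\le CK_r .$$

Consider $Y=g(X_j)+\sigma Z$, with $g(X_j)\sim G$ and $Z$ standard normal. By Lemma D.3 of [7], the discriminator $\widehat D_j$ used there for ranking satisfies
$$nm\operatorname{Var}\widehat D_j=m\operatorname{Var}\xi^2+2\sigma^2V+\sigma^4/m .$$
The minimum over integers $m\ge1$ has order $K_{\rm bal}$. In this model the square-root rule of [7] thus attains the order of the balanced bound, counting the $2nm$ runs that enter $\widehat D_j$. The next result limits the gain from leaving the balanced class.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, $K_{\rm bal}\le C\sqrt\kappa\,K_\infty$, and $K_r\le C\ell_r(\kappa)K_\infty$ for all $r\ge1$.*

Both inequalities are attained by the same law.

**Example 1** (an effect confined to a small region). Let $\xi=\pm\alpha$ with probability $q/2$ each and $\xi=0$ otherwise, where $0<\alpha\le\sigma$. Then $\kappa=1/q$, $b=q\alpha$, $V=q\alpha^2$ and $\operatorname{Var}\xi^2\le\sigma^2V$. Since $\bar G=q$ on $[0,\alpha)$,
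$$K_{\rm bal}\asymp\sigma^2V\sqrt\kappa,\qquad K_r\asymp\sigma^2V\,\ell_r(\kappa),\qquad K_\infty\asymp\sigma^2V .$$
As $\kappa\to\infty$, equal repetitions lose a factor of order $\sqrt\kappa$. Unequal repetitions fixed in advance lose $\log\kappa$, and two stages lose $\log\log\kappa$. For every finite $r$, the ratio $K_r/K_{r+1}$ is unbounded.

In the model $Y=g(X_j)+\sigma Z$, the usual asymptotic variance of regression estimators under smoothness is $\operatorname{Var}\xi^2+4\sigma^2V$. Example 1 might suggest that sequential designs always recover this order without smoothness. They do not.

**Example 2** (an effect spread over many scales). Let $\xi$ be symmetric, with $P(|\xi|=2^k\alpha)=4^{-k}$ for $k=1,\dots,d$ and the remaining mass at zero. Suppose $0<2^d\alpha\le\sigma$. Then $V=d\alpha^2$, $\operatorname{Var}\xi^2\le\sigma^2V$ and $N_\infty\asymp d\alpha$. Hence $K_\infty\asymp d\,\sigma^2V$, and $d$ is arbitrary.

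### 3.2. Ranking

Following [7], measure integer-valued estimates $\widehat R_j$ of the ranks $R_j=\sum_i\mathbf 1(V_i\le V_j)$ by
$$\mathrm{MRE}=\mathrm E\sum_{j=1}^p|\widehat R_j-R_j| .$$
Consider the models in $\bigcap_j\mathcal M_j(G_j,\sigma,\eta)$ that satisfy $|V_i-V_j|\ge\Delta$ for all $i\ne j$. Let $T_r(\eta,\Delta,\delta)$ be the least budget with which a procedure of type $r$ has $\mathrm{MRE}\le\delta$ on all of them.

**Theorem 3.3.** *Let $p\ge2$. Let $G_1,\dots,G_p$ be centered laws on $[-\alpha,\alpha]$ with a common positive variance, and suppose $4p\alpha^2\le\sigma^2$. Fix $r$. For every sufficiently small $\eta>0$ there is $\Delta_0>0$ such that, for all $0<\Delta\le\Delta_0$ and $0<\delta\le1/8$,*
$$T_r(\eta,\Delta,\delta)\ge\frac{c\log(1/\delta)}{\Delta^2}\max_jK_r(G_j,\sigma).$$
*If $r\neq\mathrm{bal}$, then also*
$$T_r(\eta,\Delta,\delta)\le\frac{C\log(p/\delta)}{\Delta^2}\sum_jK_r(G_j,\sigma).$$

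For $p=2$ the bounds match up to universal constants. Take both laws as in Example 1, with $8\alpha^2\le\sigma^2$. Then the design of [7], with any fixed $(n,m)$ and any ranking rule, needs at least $c\sqrt\kappa$ times the budget of the best sequential procedure.

## 4. Models that are hard to tell apart

Given a law $H$, cut $[0,1]$ into $M$ equal cells and draw $\theta_1,\dots,\theta_M$ independently from $H$. Let $g=\theta_s$ on cell $s$, and consider
$$Y=g(X_j)+\sigma Z,\qquad Z\sim\mathcal N(0,1).\tag{4.1}$$
Let $P_{H,M}$ be the law of the transcript of a procedure (seed, inputs and outputs), averaged over the $\theta_s$. Write $\operatorname{var}H$ for the variance of $H$.

**Proposition 4.1.** *Given $G,\sigma,r$ as in Theorem 3.1 and $\eta>0$, there is $\Delta_0>0$ with the following property. For all $0<\Delta\le\Delta_0$, all $T$, and every procedure of type $r$ with budget $T$, there are laws $G^\pm$ such that*
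$$\mathcal W_4(G^\pm,G)\le\eta,\qquad \operatorname{var}G^+-\operatorname{var}G^-=\Delta,$$
*and*
$$\liminf_{M\to\infty}\ \inf_A\big\{P_{G^-,M}(A)+P_{G^+,M}(A^c)\big\}\ge\tfrac12\exp(-CT\Delta^2/K_r).$$
*The laws depend on the procedure only through $m$ if $r=\mathrm{bal}$, and not at all otherwise. If $G$ is supported in $[-\alpha,\alpha]$, they are supported in $[-\alpha-\eta,\alpha+\eta]$.*

*Remark 4.2.* The functions in (4.1) are rough, which prevents interpolation between values of $X_j$. Ordinary Monte Carlo procedures draw these values at random and use them only as labels. Their risk in (4.1) is unchanged by rearranging $g$. For such procedures the lower bound of Theorem 3.1 therefore holds even over monotone $g$.

## 5. Designs that attain the bounds

A *run at $x\in[0,1]$* sets $X_j=x$ and draws the other inputs afresh. Let $\Pi_m$ be the product of two independent averages of $m$ runs at $x$. It is unbiased for $g_j(x)^2$. Averaging $\Pi_m$ over random values of $x$ suffices when $r=\mathrm{bal}$ or $V\ge\sigma^2$.

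In the remaining case, we split $\mathrm E\,g_j(X_j)^2$ according to the size of $g_j$. Large values are rare but cheap to detect, so they need many explorations and few repetitions. Small values need the reverse. Put
$$a_k=2^kb,\qquad \lambda_k=\ell_r(2^k),\qquad k^*=\min\{k\ge0:a_k^2\ge\sigma^2\lambda_k\}.\tag{5.1}$$

**Algorithm 5.1** (the screen $I_k$ at $x$, for $1\le k\le k^*$).

1. Let $r_k$ be the smaller of $r$ and the first $i\ge1$ with $\ell_i(2^k)=1$. Put $v_i=\ell_{r_k-i+1}(2^k)$ for $1\le i\le r_k$.
2. For $i=1,\dots,r_k$, make $\lceil32\sigma^2v_i/a_k^2\rceil$ new runs at $x$. If their average lies in $[-a_k,a_k]$, stop and return $I_k=0$.
3. If no round stops, return $I_k=1$.

Set $I_0=1$ and $I_{k^*+1}=0$. For $0\le k\le k^*$, draw $x$ uniformly and compute
$$\Xi_k=(I_k-I_{k+1})\,\Pi_{m_k},\qquad m_k=\lceil\sigma^2/a_k^2\rceil,\tag{5.2}$$
using separate runs at $x$ for $I_k$, $I_{k+1}$ and $\Pi_{m_k}$. The conditional means of the screens telescope, so
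$$\sum_{k=0}^{k^*}\mathrm E\,\Xi_k=\mathrm E\,g_j(X_j)^2 .\tag{5.3}$$
Screening errors therefore cause no bias. The estimator averages independent copies of each $\Xi_k$, sums over $k$, and subtracts an estimate of $(\mathrm EY)^2$. All screens run in parallel, so $r$ stages are enough. Appendix B gives the numbers of copies.

## 6. Conclusion

Under sub-Gaussian noise, the tail of the main effect determines, up to constants, the local minimax cost of estimating its variance with any given number of stages. For bounded kurtosis, a well-chosen common number of repetitions is within a constant factor of the best sequential design. For large kurtosis it can lose a factor of order $\sqrt\kappa$, and each added stage can bring an unbounded further gain.

Three questions remain. Our designs are tuned to $G$ and $\sigma$, and we have not analyzed a pilot that learns them, although the lower bounds hold even when they are known. The universal constants are not optimized, so no claim is made about small budgets. Finally, the two bounds of Theorem 3.3 differ in their dependence on $p$.

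## Appendix A. Proof of Proposition 4.1

Dividing the outputs by $\sigma$, we take $\sigma=1$ in Appendices A and B. For $1\le r\le\infty$, the function $\ell_r$ is nondecreasing, $1\le\ell_r\le\ell$, and $\ell_r(2t)\le2\ell_r(t)$. With the notation (5.1), this gives $\lambda_k\le\lambda_{k+1}\le2\lambda_k$, and $\lambda_k\le k$ for $k\ge1$. Since $t\sqrt{\bar G(t)}\le\sqrt V$, we also have $V=\int_0^\infty2t\bar G(t)\,dt\le2\sqrt VN_\infty$. Thus
$$V\le4N_\infty^2\le4N_r^2.\tag{A.1}$$

### A.1. An information bound for $r$ stages

**Lemma A.1.** *Let $1\le r\le\infty$. Let $W$ be a standard Brownian motion in a filtration $(\mathcal F_t)$, and let $\tau$ be a bounded stopping time. If $r<\infty$, suppose there are stopping times $0=\tau_0\le\dots\le\tau_r=\tau$ such that $\tau_i$ is $\mathcal F_{\tau_{i-1}}$-measurable. For $k$ in a finite set of integers $\ge2$, let $|d_k|\le3a_k$ and $0<q_k\le2^{-k}$, and put*
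$$L_k(t)=e^{d_kW_t-d_k^2t/2},\qquad \beta_k=\sqrt{q_k\lambda_k}/a_k .$$
*Then*
$$\mathrm E\,\frac{\big(\sum_k\beta_k(L_k(\tau)-1)\big)^2}{\frac12+\sum_kq_kL_k(\tau)}\le C\,\mathrm E\tau .$$

*Proof.* Write $L_k=L_k(\tau)$ and $E_k=\{L_k>2^{k/2}\}$. Split the $k$th term of the numerator according to $E_k$. By $(x+y)^2\le2x^2+2y^2$, the two resulting sums can be treated separately.

*Small likelihood ratios.* Optional stopping and $\log x\le2(\sqrt x-1)$ give
$$\mathrm E(\sqrt{L_k}-1)^2=2-2\mathrm E\sqrt{L_k}\le-\mathrm E\log L_k=d_k^2\,\mathrm E\tau/2 .$$
On $E_k^c$ we have $(L_k-1)^2\le4\cdot2^{k/2}(\sqrt{L_k}-1)^2$. By Minkowski's inequality,
$$\Big\|\sum_k\beta_k(L_k-1)\mathbf 1_{E_k^c}\Big\|_2\le\sum_k\sqrt{18\,k\,2^{-k/2}\,\mathrm E\tau}\le C\sqrt{\mathrm E\tau}.$$
The denominator is at least $1/2$, so this part is settled.

*Large likelihood ratios.* By Cauchy–Schwarz,
$$\Big(\sum_k\beta_k(L_k-1)\mathbf 1_{E_k}\Big)^2\le\Big(\sum_kq_kL_k\Big)\sum_k\frac{\lambda_k}{a_k^2}L_k\mathbf 1_{E_k}.$$
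Let $P^{(k)}$ be the measure with density $L_k(t)$ on $\mathcal F_t$, up to a deterministic bound for $\tau$. Under it, $W$ has drift $d_k$. It remains to prove
$$\sum_k\frac{\lambda_k}{a_k^2}P^{(k)}(E_k)\le C\,\mathrm E\tau.\tag{A.2}$$

*Indices with $\lambda_k=1$.* Let $\zeta_k$ be the first time that $L_k(t)=2$, and let $W^*=\sup_{t\le\tau}|W_t|$. Since $k\ge2$,
$$P^{(k)}(E_k)\le P^{(k)}(\zeta_k\le\tau)=2P(\zeta_k\le\tau)\le2P(3a_kW^*\ge\log2).$$
A geometric sum gives $\sum_ka_k^{-2}\mathbf 1(3a_kW^*\ge\log2)\le C(W^*)^2$. Doob's inequality gives $\mathrm E(W^*)^2\le4\mathrm E\tau$. This proves (A.2) for these indices.

*Indices with $\lambda_k>1$.* Here $r<\infty$. Put $v_{k,0}=0$ and $v_{k,i}=\ell_{r-i+1}(2^k)$ for $1\le i\le r$. All these iterates exceed one, so
$$v_{k,1}=\lambda_k,\qquad v_{k,r}=\log2^k,\qquad v_{k,i-1}=\log v_{k,i}\quad(i\ge2).$$
From $\log x\le\min(x/2,\sqrt x)$ we obtain, for all $1\le i\le r$,
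$$v_{k,i-1}\le v_{k,i}/2,\qquad \lambda_ke^{v_{k,i-1}/2}\le v_{k,i}.\tag{A.3}$$
The event $E_k$ is contained in the union over $i$ of
$$E_{k,i}=\{\log L_k(\tau_{i-1})\le v_{k,i-1}/2,\ \ \log L_k(\tau_i)>v_{k,i}/2\}.$$
On $E_{k,i}$, the increment of $\log L_k$ during stage $i$ exceeds $v_{k,i}/4$.

Let $\rho_i=\tau_i-\tau_{i-1}$. This length is known at time $\tau_{i-1}$. Hence, under $P^{(k)}$ and given $\mathcal F_{\tau_{i-1}}$, the increment has law $\mathcal N(z/2,z)$ with $z=d_k^2\rho_i$. For $v\ge1$,
$$P\big(\mathcal N(z/2,z)>v/4\big)\le C\min(1,z^2/v^2).$$
This is trivial if $z>v/4$, and follows from the fourth moment of the centered variable otherwise.

Change measure at $\tau_{i-1}$, where the density is at most $e^{v_{k,i-1}/2}$ on the event concerned. With $t_{k,i}=v_{k,i}/a_k^2$, (A.3) yields
$$\frac{\lambda_k}{a_k^2}P^{(k)}(E_{k,i})\le C\,\frac{v_{k,i}}{a_k^2}\,\mathrm E\min\Big(1,\frac{a_k^4\rho_i^2}{v_{k,i}^2}\Big)=C\,\mathrm E\min\Big(t_{k,i},\frac{\rho_i^2}{t_{k,i}}\Big).$$
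Since $t_{k+1,i}\le t_{k,i}/2$, the sum over $k$ of the last minimum is at most $4\rho_i$. Finally $\sum_i\rho_i=\tau$, which proves (A.2). ∎

### A.2. Reduction to paths

A *path* is a family of pairs $G_\varepsilon^\pm$ that converge to $G$ in $\mathcal W_4$ as $\varepsilon\downarrow0$, and whose variance difference is continuous in $\varepsilon$ and equals $D\varepsilon+O(\varepsilon^2)$, with $D>0$. It has *information at most $J$* if
$$\mathrm{KL}(P_{G_\varepsilon^-,M}\,\|\,P_{G_\varepsilon^+,M})\le JT\varepsilon^2$$
for all $\varepsilon$ below a threshold free of $T$, $M$ and the procedure.

Every small $\Delta$ is the variance difference at some $\varepsilon\le2\Delta/D$. The Bretagnolle–Huber inequality [11, Lemma 2.6] states that
$$P(A)+P'(A^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.$$
It therefore suffices to find a path with $D^2/J\ge cK_r$. The claim about supports will be clear for each path below.

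Realize the outputs in cell $s$ as the successive unit increments of $B_s(t)=\theta_st+W_s(t)$, with independent Brownian motions $W_s$. Let $\mathcal F^s_t$ be generated by the seed, the entire paths of the other cells, and $B_s$ up to time $t$. The number $\tau^s$ of runs in cell $s$ is a stopping time for this filtration, and $\sum_s\tau^s\le T$. With $r$ stages, the cumulative numbers of runs in the cell after each stage satisfy the hypothesis of Lemma A.1, because each list is chosen before its outputs are seen.

Put $\Lambda_s(x)=\exp(xB_s(\tau^s)-x^2\tau^s/2)$. Relative to the model $g=0$, the law $P_{H,M}$ has density $\prod_s\int\Lambda_s\,dH$.

Take a bounded $h$ with $\mathrm Eh(\xi)=0$, and let $G^-_\varepsilon=G$ and $dG^+_\varepsilon=(1+\varepsilon h)\,dG$. Then $D=\mathrm E[\xi^2h(\xi)]$. The likelihood ratio of the transcripts is $\prod_s(1+\varepsilon U_s)$, where
$$U_s=\frac{\int\Lambda_sh\,dG}{\int\Lambda_s\,dG}=\mathrm E\big[h(\theta_s)\mid\mathcal F^s_{\tau^s}\big].$$
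Expectations here refer to cell values drawn from $G$. We have $\mathrm EU_s=0$, and $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$. Thus, if $\varepsilon\|h\|_\infty\le1/2$,
$$\mathrm{KL}(P_{G,M}\,\|\,P_{G^+_\varepsilon,M})\le\varepsilon^2\sum_s\mathrm EU_s^2.\tag{A.4}$$

### A.3. Procedures with $r$ stages

*Path 1: reweighting.* Suppose $\operatorname{Var}\xi^2>0$. Choose a bounded centered $h$ within $\frac12(\operatorname{Var}\xi^2)^{1/2}$ of $x^2-V$ in $L^2(G)$. Then $D\ge\frac12\operatorname{Var}\xi^2$ and $\mathrm Eh(\xi)^2\le\frac94\operatorname{Var}\xi^2$.

The event $\{\tau^s\ge1\}$ belongs to $\mathcal F_0^s$, which is independent of $\theta_s$, and $U_s=0$ outside it. By Jensen's inequality,
$$\mathrm EU_s^2\le P(\tau^s\ge1)\,\mathrm Eh(\xi)^2.\tag{A.5}$$
At most $T$ cells are visited, so (A.4) gives $D^2/J\ge\frac19\operatorname{Var}\xi^2$.

*Path 2: shifting.* Let $G^-_\varepsilon=G$, and let $G_\varepsilon^+$ be the law of $\xi+\varepsilon\operatorname{sign}\xi$. Then $D=2b$. Couple the cell values accordingly, as in [12]. Given these values, each run contributes at most $\varepsilon^2/2$ to the divergence. By joint convexity of the divergence we may take $J=1/2$, so $D^2/J=8b^2$.

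*Path 3: moving mass to all scales.* For $k\ge2$ let $q_k=P(a_k<|\xi|\le a_{k+1})$. By Markov's inequality, $q_k\le2^{-k}$ and $P(|\xi|\le2b)\ge1/2$. Put
$$\Sigma=\sum_{k\ge2}a_k\sqrt{q_k\lambda_k},$$
which is finite because $\mathrm E\xi^4<\infty$. Splitting the integral that defines $N_r$ at the points $a_k$ gives
$$N_r\le Cb+\sum_{k\ge2}a_k\sqrt{2\lambda_k}\sum_{i\ge k}\sqrt{q_i}\le C(b+\Sigma).\tag{A.6}$$

Suppose $\Sigma>0$. Keep finitely many indices with $q_k>0$ that carry at least half of $\Sigma$. Let $G_k$ be $G$ conditioned on $a_k<|x|\le a_{k+1}$, and let $G_*$ be $G$ conditioned on $|x|\le2b$. With $\beta_k$ as in Lemma A.1, define the bounded centered function $h$ by
$$h\,dG=\sum_k\beta_k\,(dG_k-dG_*).$$
Since $a_k\ge4b$, we get $D\ge\sum_k\beta_k(a_k^2-4b^2)\ge3\Sigma/8$.

Fix a cell $s$, and let $\mathrm E_x$ denote expectation given $\theta_s=x$. Let $\langle\cdot\rangle$ denote the average over independent $y\sim G_*$ and $x_k\sim G_k$. Then
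$$\int\Lambda_sh\,dG=\Big\langle\sum_k\beta_k\big(\Lambda_s(x_k)-\Lambda_s(y)\big)\Big\rangle,\qquad \int\Lambda_s\,dG\ge\Big\langle\tfrac12\Lambda_s(y)+\sum_kq_k\Lambda_s(x_k)\Big\rangle .$$
Use $\langle u\rangle^2/\langle v\rangle\le\langle u^2/v\rangle$ and change measure from $\theta_s=0$ to $\theta_s=y$. With $L_k=\Lambda_s(x_k)/\Lambda_s(y)$, this gives
$$\mathrm EU_s^2=\mathrm E_0\frac{(\int\Lambda_sh\,dG)^2}{\int\Lambda_s\,dG}\le\Big\langle\mathrm E_y\frac{(\sum_k\beta_k(L_k-1))^2}{\frac12+\sum_kq_kL_k}\Big\rangle .$$
Lemma A.1 applies with $W_t=B_s(t)-yt$ and $d_k=x_k-y$. Therefore
$$\mathrm EU_s^2\le C\langle\mathrm E_y\tau^s\rangle\le2C\,\mathrm E\tau^s .$$
Summing over $s$ in (A.4) gives $J\le C$, so $D^2/J\ge c\Sigma^2$.

By (A.6), $K_r\le C(\operatorname{Var}\xi^2+b^2+\Sigma^2)$. One of the three paths therefore has $D^2/J\ge cK_r$.

### A.4. Balanced procedures

If $\operatorname{Var}\xi^2=0$, then $K_{\rm bal}=b^2$ and Path 2 suffices. Otherwise put $m_0=K_{\rm bal}/\operatorname{Var}\xi^2$. A balanced procedure visits at most $2T/m$ cells. By (A.5), Path 1 then has $D^2/J\ge m\operatorname{Var}\xi^2/18$, which settles all $m\ge m_0$ at once.

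Fix one of the finitely many $m<m_0$. Let $\phi$ be the $\mathcal N(0,1/m)$ density, and write $f_\nu=\nu*\phi$ for a finite signed measure $\nu$. In $L^2(f_G)$, the function $\psi(y)=y^2-1/m-V$ is centered and has squared norm
$$w=\operatorname{Var}\xi^2+4V/m+2/m^2 .$$

The functions $\phi(\cdot-x)/f_G$ with $|x|\le b$ belong to $L^2(f_G)$, because $f_G(y)\ge\phi(|y|+2b)/2$. Their span is dense. Indeed, a function orthogonal to all of them has mean zero under $\mathcal N(x,1/m)$ for every $|x|\le b$, and so vanishes by completeness of the normal location family.

Hence there is a finitely supported signed measure $\nu_0$ on $[-b,b]$ with $\|f_{\nu_0}/f_G-\psi\|\le\sqrt w/2$. Replacing $\nu_0$ by $\nu=\nu_0-\nu_0(\mathbb R)G$ centers the approximation and does not increase this distance. Consequently,
$$D:=\int x^2\,d\nu=\int\psi f_\nu\ge\frac w2,\qquad \int\frac{f_\nu^2}{f_G}\le\frac{9w}4 .$$

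The positive and negative parts $\nu_\pm$ of $\nu$ have the same mass $\omega$. The laws
$$G^\pm_\varepsilon=(1-\varepsilon\omega)G+\varepsilon\nu_\pm$$
form a path with slope $D$. For $\varepsilon\omega\le1/2$, bounding the divergence by the $\chi^2$ divergence gives $\mathrm{KL}(f_{G^-_\varepsilon}\|f_{G^+_\varepsilon})\le9w\varepsilon^2/2$.

The design has the same law under both hypotheses. With probability tending to one as $M\to\infty$, its distinct values of $X_j$ fall in distinct cells. Condition on such a design. The cells are independent, the average of $m$ runs in a cell is sufficient, and using fewer runs can only reduce the divergence. The conditional divergence is therefore at most $9nw\varepsilon^2/2\le JT\varepsilon^2$, with $J=9w/m$.

Apply the Bretagnolle–Huber inequality conditionally and let $M\to\infty$. It remains to note that $D^2/J\ge mw/36$ and
$$mw\ge\tfrac12\operatorname{Var}\xi^2+2\sqrt{\operatorname{Var}\xi^2}+4V\ge\tfrac12K_{\rm bal}.$$
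Only finitely many paths were used, so a single $\Delta_0$ serves all $m$. ∎

## Appendix B. Proof of Theorem 3.1

### B.1. Lower bound

Consider a procedure with risk at most $\mathcal R$ on $\mathcal M_j(G,1,\eta)$. For large $T$, apply Proposition 4.1 with $\eta/2$ and $\Delta=\sqrt{K_r/T}$.

In (4.1), the law of $g(X_j)$ is the empirical law of the $\theta_s$. It converges almost surely to $G^\pm$ in $\mathcal W_4$. So, with probability tending to one, the model belongs to the class and $|V_j-\operatorname{var}G^\pm|\le\Delta/4$.

Let $A$ be the event that $\widehat V_j$ exceeds the midpoint of $\operatorname{var}G^-$ and $\operatorname{var}G^+$. By Markov's inequality, each of the two error probabilities is at most $16\mathcal R/\Delta^2+o(1)$ as $M\to\infty$. Hence $32\mathcal R/\Delta^2\ge e^{-C}/2$, that is, $T\mathcal R\ge cK_r$.

### B.2. Upper bound

Write $g=g_j(X_j)$. The noise condition implies $\operatorname{Var}(Y\mid X_j)\le1$, so
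$$\mathrm E[\Pi_m\mid X_j]=g^2,\qquad \mathrm E[\Pi_m^2\mid X_j]\le(g^2+1/m)^2.\tag{B.1}$$

*The squared mean.* Let $\mu=\mathrm EY$, so that $|\mu|\le\eta$. The product of two independent averages of $n'$ independent copies of $Y$ is unbiased for $\mu^2$, with variance
$$2\mu^2\operatorname{Var}Y/n'+(\operatorname{Var}Y/n')^2 .$$
Below, $n'/T$ has a positive limit that does not depend on $\eta$. So $T$ times this variance vanishes, uniformly over the class, as $T\to\infty$ and then $\eta\downarrow0$. It remains to estimate $\mathrm Eg^2$.

*Equal repetitions.* Average $\Pi_m$ over $\lfloor T/(2m)\rfloor$ independent uniform values of $X_j$. Use the first output at each value to estimate $\mu^2$. This design is balanced. By (B.1), $T$ times the variance of the average is, in the iterated limit, at most
$$2(m\operatorname{Var}\xi^2+2V+1/m).$$
For $m=\lceil N_{\rm bal}^{-2}\rceil$ this is at most $8K_{\rm bal}$. If $V\ge1$, then by (A.1) the choice $m=1$ gives at most $24K_r$ for every $r\ge1$.

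*The screens.* Now let $V<1$, $1\le r\le\infty$ and $\eta\le b/4$. Then $b<1$ and $k^*\ge1$. Put $\gamma_k=\lambda_k/a_k^2$. The definition of $k^*$ gives $\gamma_k\ge1/4$ for $k\le k^*$, and $\gamma_{k^*}\le1$. Coupling $g$ with $\xi$ and using Markov's inequality gives
$$P(|g|>a_k/2)\le\min\{4\cdot2^{-k},\ \bar G(a_k/4)+16^{-k}\},\qquad \mathrm Eg^4\le16\,\mathrm E\xi^4.\tag{B.2}$$

In Algorithm 5.1 the $v_i$ are nondecreasing, and
$$v_1=\lambda_k,\qquad k\log2\le v_{r_k}\le k,\qquad v_{i+1}\le e^{v_i}.$$
For $2\le i<r_k$ we have $v_i>1$, so $v_{i+1}=e^{v_i}\ge2v_i$. Thus $\sum_iv_i\le3k$ and $\sum_ie^{-v_i}\le C$. Since $\gamma_k\ge1/4$, round $i$ uses at most $36v_i/a_k^2$ runs.

Condition on $X_j$ and apply the sub-Gaussian tail bound. If $|g|\le a_k/2$, round $i$ is passed with probability at most $2e^{-4v_i}$. If $|g|\ge2a_k$, it stops the screen with probability at most $e^{-4v_ig^2/a_k^2}\le e^{-v_i}(a_k/g)^4$. Therefore
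$$\begin{aligned}P(I_k=1\mid X_j)&\le2\cdot16^{-k}&&\text{if }|g|\le a_k/2,\\ P(I_k=0\mid X_j)&\le C(a_k/g)^4&&\text{if }|g|\ge2a_k.\end{aligned}\tag{B.3}$$
These bounds also hold for $I_0=1$.

*Cost.* If $|g|\le a_k/2$, the conditional expected cost of $I_k$ is at most
$$36a_k^{-2}\Big(v_1+\sum_{i<r_k}2e^{-4v_i}v_{i+1}\Big)\le C\gamma_k .$$
Otherwise its cost is at most $108k/a_k^2$, and by (B.2) this case has probability at most $4\cdot2^{-k}$. Also $m_k\le5\gamma_k$ and $\gamma_{k+1}\le\gamma_k$. One copy of $\Xi_k$ thus has expected cost at most $C\gamma_k$.

*Second moments.* By (B.1), $\mathrm E[\Pi_{m_k}^2\mid X_j]\le(g^2+a_k^2)^2$. For $k<k^*$, (B.3) bounds $\mathrm E[\Xi_k^2\mid X_j]$ as follows:

- if $|g|\le a_k/2$, by $Ca_k^416^{-k}=Cb^4$;
- if $a_k/2<|g|<4a_k$, by $Ca_k^4$;
- if $|g|\ge4a_k$, by $Cg^4(a_k/g)^4=Ca_k^4$, because $I_k\ne I_{k+1}$ requires one of the screens to return zero.

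For $k=k^*$, the first bound still holds, and the conditional second moment is at most $25g^4$ when $|g|>a_k/2$. With (B.2), we obtain $\mathrm E\,\Xi_k^2\le Cw_k$, where
$$w_k=b^4+a_k^4\,\bar G(a_k/4)\quad(k<k^*),\qquad w_{k^*}=\mathrm E\xi^4 .$$

*Allocation.* Let $\Gamma=\sum_{k=0}^{k^*}\sqrt{w_k\gamma_k}$. For $k<k^*$,
$$\sqrt{w_k\gamma_k}\le b\,2^{-k}\sqrt{\lambda_k}+a_k\sqrt{\lambda_k\bar G(a_k/4)} .$$
The first terms sum to at most $Cb\le CN_r$. The second term is at most $C\int_{a_k/8}^{a_k/4}\sqrt{\bar G(t)\ell_r(t/b)}\,dt$, and these intervals do not overlap. Since $V<1$, (A.1) gives $\mathrm E\xi^4\le\operatorname{Var}\xi^2+4N_r^2$. Hence $\Gamma^2\le CK_r$.

Take
$$n_k=\big\lfloor c_0T\sqrt{w_k/\gamma_k}\,/\,\Gamma\big\rfloor$$
independent copies of $\Xi_k$. For a small universal $c_0$, their expected total cost is at most $T/2$. By (5.3), the sum of the averages is unbiased for $\mathrm Eg^2$. For large $T$ its variance is at most
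$$C\sum_k\frac{w_k}{n_k}\le\frac{C\Gamma^2}T\le\frac{CK_r}T .$$
Spend a further $2\lfloor T/8\rfloor$ runs on $\mu^2$ during the first stage.

*The budget constraint.* The total cost has mean at most $3T/4$. It is a sum of at most $T$ independent terms, each bounded by a constant that depends only on $G$ and $r$. By Hoeffding's inequality it exceeds $T$ with exponentially small probability, uniformly over the class. If the next stage would exceed the budget, stop and return zero. Since $V_j$ is bounded on the class, this adds $o(1/T)$ to the risk. ∎

## Appendix C. Remaining proofs

**Proof of Corollary 3.2.** By (A.1), $N_{\rm bal}^2=\sqrt\kappa\,V\le4\sqrt\kappa\,N_\infty^2$. This is the first claim.

For the second, split the integral that defines $N_r$ at $\kappa^2b$. Since $\ell_r(\kappa^2)\le2\ell_r(\kappa)$, the lower part is at most $\sqrt{2\ell_r(\kappa)}\,N_\infty$. On the upper part, use $\bar G(t)\le\kappa V^2/t^4$ and $\ell_r(t/b)\le t/b$. This bounds it by $2V/(b\sqrt\kappa)$. Hölder's inequality gives $V^3\le b^2\,\mathrm E\xi^4$, that is, $b\sqrt\kappa\ge\sqrt V$. The upper part is thus at most $2\sqrt V\le4N_\infty$. ∎

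**Proof of Theorem 3.3.** *Upper bound.* For small $\eta$ and $\Delta$, Theorem 3.1 gives an estimator of $V_j$ with budget at most $CK_r(G_j,\sigma)/\Delta^2$ and risk at most $\Delta^2/32$. Its error is less than $\Delta/2$ with probability at least $7/8$. The median of $\lceil C\log(p/\delta)\rceil$ independent copies has this accuracy with probability at least $1-\delta/p^3$.

Run all copies for all inputs in parallel, which takes $r$ stages, and rank the medians. The ranking is correct with probability at least $1-\delta/p^2$. The sum of the rank errors never exceeds $p^2$, so $\mathrm{MRE}\le\delta$.

*Lower bound.* Fix $j$ and a procedure with budget $T$ and $\mathrm{MRE}\le\delta$. Take the laws $G^\pm$ of Proposition 4.1 for the law $G_j$, noise level $\sigma/\sqrt2$, separation $4\Delta$, and a small radius $\eta'$. Put $V^-=\operatorname{var}G^-$. With $g$ the random step function of Section 4, consider
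$$Y=g(X_j)+\sum_{i\ne j}u_i(X_i)+\sigma Z/\sqrt2 .$$
The $u_i$ are fixed functions. The law of $u_i(X_i)$ is a dilation of $G_i$, and their $p-1$ variances are the first $p-1$ terms of
$$V^-+2\Delta,\quad V^-+6\Delta,\quad V^-+7\Delta,\quad V^-+8\Delta,\ \dots$$

If $\eta'$ and $\Delta$ are small enough, $g$ and the $u_i$ take values in $[-\sqrt2\alpha,\sqrt2\alpha]$. By Hoeffding's lemma, the noise given any one input then has variance proxy at most $2p\alpha^2+\sigma^2/2\le\sigma^2$. Moreover, with probability tending to one as $M\to\infty$, the law of each main effect is within $\eta$ of the corresponding $G_i$, and $|V_j-\operatorname{var}G^\pm|\le\Delta$. On this event the model belongs to the class. The rank $R_j$ is then $1$ under $G^-$ and $2$ under $G^+$.

The known terms $u_i$ can be added to the outputs of (4.1). The procedure thus defines a procedure for (4.1) of the same type, with the same $m$ if it is balanced. Apply Proposition 4.1 with $A=\{\widehat R_j\ne1\}$. Since $K_r(G_j,\sigma/\sqrt2)\ge K_r(G_j,\sigma)/2$, we get
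$$2\delta\ge\tfrac12\exp\big(-CT\Delta^2/K_r(G_j,\sigma)\big).$$
For $\delta\le1/8$ we have $\log(1/(4\delta))\ge\frac13\log(1/\delta)$. The claim follows because $j$ was arbitrary. ∎
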